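# A Beurling Density Criterion for System Identification in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification, from the response to one probing signal, of linear systems on $\mathbb R^d$ made up of possibly infinitely many delay-Doppler shifts at unknown, separated locations in $\mathbb R^{2d}$. For $d=1$, Vlačić, Aubel, and Bölcskei proved that the Gaussian stably identifies every uniformly separated class of upper Beurling class density below $1/2$. For $d\ge2$ the Gaussian fails already at density zero. We prove that, for $d\ge 2$, a Baire-generic Schwartz function stably identifies all uniformly separated classes of density below $c\,5^{-d}$, where $c>0$ is an absolute constant. The stability estimate is two-sided, holds for $\ell^p$ weights with $1\le p\le\infty$, and does not degenerate when two supports approach each other. We obtain the same estimate for $d=1$, with the Gaussian and density below $1/2$. We also show that the threshold of such a criterion cannot exceed $1/(2d)$ for any probing signal in the Feichtinger algebra. The exact threshold for $d\ge2$ remains open.

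## I. Introduction

The question of when a linear time-varying system is determined by its response to a single input goes back to Kailath [1] and Bello [2], whose criteria involve the area of the spreading support; see [3] for a rigorous treatment. Area gives no information for a system of point scatterers,
$$
(\mathcal Hx)(t)=\sum_{m}\alpha_m\,x(t-\tau_m)\,e^{2\pi i\nu_m\cdot t},\qquad t\in\mathbb R^d. \tag{1}
$$
For such systems the natural measure of size is the density of the points $(\tau_m,\nu_m)\in\mathbb R^{2d}$.

Vlačić, Aubel, and Bölcskei [4] treated (1) for $d=1$, with unknown points that need not lie on a lattice. Their main theorem [4, Thm. 1] concerns classes with uniformly separated supports and $\ell^p$ weights, $1<p<\infty$. It states that the Gaussian stably identifies such a class if its upper Beurling class density is below $1/2$. They also proved this condition necessary for their regular classes, which are closed and shift-invariant. The purpose of this paper is to obtain a density criterion in all dimensions, with a stronger stability estimate.

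### A. Density criteria in several variables

The proof in [4] rests on interpolation in the Bargmann-Fock space of one variable [5]. In several variables, a density bound is necessary for interpolation [6] but not sufficient [7]. Accordingly, when $d\ge2$, the Gaussian fails on a class of density zero (see §II-D).

A simpler problem already shows the difficulty: given a known set of small density, find a well-localized window whose time-frequency shifts along that set form a Riesz sequence. For lattices this is dual to the existence problem for Gabor frames, studied in [8], [9], [10], where the window depends on the lattice. For repetitive aperiodic Delone sets of finite local complexity and upper density below one, Liu, Ma, and Zheng [11] obtain Riesz sequences with finitely many windows, again adapted to the set. In finite dimensions, random probing signals identify sparse systems with logarithmic losses in the sparsity [12], [13].

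We show that a single Schwartz function works for all uniformly separated classes below a positive density that depends only on $d$. To our knowledge, no criterion of this kind was known for $d\ge2$, even for Riesz sequences.

The proof compares covering numbers with small-ball probabilities, a principle familiar from [14], [15]. The obstacle is that a difference of two systems can have very low rank, so that it nearly annihilates a random signal with comparatively high probability. We show that differences of low rank are correspondingly rare. One ingredient is the incoherence between low-rank tangent spaces and Weyl operators, an idea from matrix recovery [16].

### B. Stability and support recovery

The lower bound in [4] is proportional to the least distance between distinct points of the two supports being compared. One close pair therefore weakens it everywhere, and for infinite supports it can vanish. We replace it by a quantity that treats each close pair separately and is equivalent to the measurement error. Similar expressions occur in interpolation on clusters [17] and in finite super-resolution [18]. For $d=1$ this refinement is close in spirit to [17] and to multiple interpolation in Fock space [19]. The main contribution here is the case $d\ge2$.

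*Notation.* Put $n=2d$. For $\lambda=(\tau,\nu)\in\mathbb R^n$, let
$$
\rho(\lambda)x(t)=e^{-\pi i\tau\cdot\nu}e^{2\pi i\nu\cdot t}x(t-\tau).
$$
Then $\rho(\lambda)\rho(\lambda')=e^{\pi i[\lambda,\lambda']}\rho(\lambda+\lambda')$, where $[\lambda,\lambda']=\nu\cdot\tau'-\tau\cdot\nu'$. Let $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$, $\varphi_z=\rho(z)\varphi$, and $\mathcal Vy(z)=\langle y,\varphi_z\rangle$. The modulation space $M^p$ has norm $\|\mathcal Vy\|_{L^p(\mathbb R^n)}$, and $M^1$ is the Feichtinger algebra. We write $\mathcal S=\mathcal S(\mathbb R^d)$.

A set is $s$-separated if distinct points are at distance at least $s$. Without loss of generality, $0<s\le1$. Let $\mathscr M_s^p$ consist of the measures $\mu=\sum\alpha_\lambda\delta_\lambda$ on $\mathbb R^n$ with $s$-separated support and $\|\mu\|_p:=\|\alpha\|_{\ell^p}<\infty$. Set $\mathcal H_\mu=\sum\alpha_\lambda\rho(\lambda)$. For $x\in M^1$, the series $\mathcal H_\mu x$ converges in $M^p$, in the weak-* sense if $p=\infty$ [20]. This convention differs from (1) by a unimodular factor at each point, which changes neither supports nor $\|\mu_1-\mu_2\|_p$. We put
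$$
\mathrm{ms}(\Lambda_1,\Lambda_2)=\inf\{|\lambda_1-\lambda_2|:\lambda_j\in\Lambda_j,\ \lambda_1\ne\lambda_2\}.
$$

Norms and inner products of operators are Hilbert-Schmidt unless marked otherwise. Projections are orthogonal, and $P^\perp=I-P$. An *absolute* constant is independent of all parameters, including $d$.

## II. Contributions

### A. Identifiability and the matching error

The first two definitions are those of [4], stated in dimension $d$.

**Definition 1 (Stable identifiability).** A class $\mathscr H\subset\mathscr M^p_s$ is stably identifiable by $x\in M^1$ if there are $C_1,C_2>0$ such that
$$
C_1\big(\mathrm{ms}(\Lambda_1,\Lambda_2)\wedge1\big)\|\mu_1-\mu_2\|_p\le\|\mathcal H_{\mu_1}x-\mathcal H_{\mu_2}x\|_{M^p}\le C_2\|\mu_1-\mu_2\|_p \tag{2}
$$
for all $\mu_1,\mu_2\in\mathscr H$, where $\Lambda_j=\operatorname{supp}\mu_j$.

**Definition 2 (Class density).** For a collection $\mathcal L$ of subsets of $\mathbb R^n$, let
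$$
\mathcal D^+(\mathcal L)=\limsup_{R\to\infty}\ \sup_{\Lambda\in\mathcal L}\ \sup_{z\in\mathbb R^n}\frac{\#(\Lambda\cap(z+[0,R]^n))}{R^n}.
$$
The density of a class of measures is that of its collection of supports. For a single set, $D^+(\Lambda)=\mathcal D^+(\{\Lambda\})$.

Let $\mu_1,\mu_2\in\mathscr M_s^p$. Call two distinct points of $\Lambda_1\cup\Lambda_2$ a *pair* if their distance is less than $s/4$. One of them lies in $\Lambda_1\setminus\Lambda_2$ and the other in $\Lambda_2\setminus\Lambda_1$, and no point belongs to two pairs. The pairs and the remaining singletons are the *clusters*. The *base point* of a pair is its point in $\Lambda_1$, and a singleton is its own base point. The set $\Lambda^\circ$ of base points is $s/4$-separated, and
$$
\mathcal H_{\mu_1}-\mathcal H_{\mu_2}=\sum_{\lambda\in\Lambda^\circ}\rho(\lambda)(a_\lambda I+b_\lambda\Delta_\lambda). \tag{3}
$$
For a singleton, $a_\lambda=(\mu_1-\mu_2)(\{\lambda\})$ and $b_\lambda=0$. For a pair $\{\lambda,\lambda'\}$, put $\varepsilon_\lambda=\lambda'-\lambda$ and $\beta_\lambda=e^{-\pi i[\lambda,\lambda']}\mu_2(\{\lambda'\})$. Then
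$$
a_\lambda=\mu_1(\{\lambda\})-\beta_\lambda,\qquad b_\lambda=-|\varepsilon_\lambda|\beta_\lambda,\qquad\Delta_\lambda=\frac{\rho(\varepsilon_\lambda)-I}{|\varepsilon_\lambda|}.
$$

**Definition 3 (Matching error).** Let $m_\lambda=|a_\lambda|+|b_\lambda|$ and $\mathrm d_p(\mu_1,\mu_2)=\|m\|_{\ell^p(\Lambda^\circ)}$.

Thus $|a_\lambda|$ is a weight error, and $|b_\lambda|$ is a displacement multiplied by a weight. For a pair we have $|\mu_1(\{\lambda\})|+|\beta_\lambda|\le2m_\lambda/|\varepsilon_\lambda|$ and $m_\lambda\le|\mu_1(\{\lambda\})|+2|\beta_\lambda|$. Hence
$$
\tfrac12\big(\mathrm{ms}(\Lambda_1,\Lambda_2)\wedge1\big)\|\mu_1-\mu_2\|_p\le\mathrm d_p(\mu_1,\mu_2)\le3\|\mu_1-\mu_2\|_p. \tag{4}
$$
Replacing $s$ by $s'<s$ splits only pairs with $|\varepsilon_\lambda|\ge s'/4$. By the same inequalities, this changes $\mathrm d_p$ by at most a factor depending on $s'$.

### B. Sufficient and necessary density conditions

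Our main result is the following.

**Theorem 1 (A sufficient condition in every dimension).** There exist an absolute constant $c>0$ and dense $G_\delta$ sets $\mathcal X_d\subset\mathcal S(\mathbb R^d)$, $d\ge2$, with the following property. Put
$$
\mathcal X_1=\{\varphi\},\qquad\theta_1=\tfrac12,\qquad\theta_d=c\,5^{-d}\quad(d\ge2).
$$
Let $d\ge1$, $x\in\mathcal X_d$, and $0<s\le1$. Let $\mathcal L$ be a collection of $s$-separated subsets of $\mathbb R^{2d}$ with $\mathcal D^+(\mathcal L)<\theta_d$. Then there are $C_1,C_2>0$ such that
$$
C_1\,\mathrm d_p(\mu_1,\mu_2)\le\|\mathcal H_{\mu_1}x-\mathcal H_{\mu_2}x\|_{M^p}\le C_2\,\mathrm d_p(\mu_1,\mu_2) \tag{5}
$$
for all $p\in[1,\infty]$ and all $\mu_1,\mu_2\in\mathscr M_s^p$ with supports in $\mathcal L$. In particular, $x$ stably identifies every class in $\mathscr M_s^p$ of density less than $\theta_d$.

The probing signal does not depend on $\mathcal L$, $s$, or $p$. By (4), the case $d=1$ contains [4, Thm. 1], adds the endpoints $p=1,\infty$, and remains informative when $\mathrm{ms}(\Lambda_1,\Lambda_2)=0$.

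The threshold must tend to zero as the dimension grows.

**Theorem 2 (Necessary conditions).** Let $d\ge1$ and $p\in[1,\infty]$.

(i) There is a lattice $\Gamma\subset\mathbb Z^{2d}$ of density $1/(d+1)$ such that no $x\in M^1$ stably identifies the class of all measures in $\mathscr M^p_1$ supported in a translate of $\Gamma$.

(ii) For every $x\in M^1$ and $\theta>1/(2d)$, there are $s>0$ and a class in $\mathscr M^p_s$ of density less than $\theta$ that is not stably identifiable by $x$.

For $d\ge2$, the best threshold attainable by one signal in $M^1$ therefore lies between $c\,5^{-d}$ and $1/(2d)$. We do not close this gap. The proof also gives no explicit element of $\mathcal X_d$ for $d\ge2$, and no numerical value for $c$ or $C_1$.

### C. Robust recovery

Estimate (5) gives recovery errors that are linear in the measurement error.

**Corollary 1.** In the setting of Theorem 1, suppose that $\|\mathcal H_{\mu_1}x-\mathcal H_{\mu_2}x\|_{M^p}\le C_1\epsilon$. For each atom $\lambda$ of $\mu_1$ whose weight $\alpha$ satisfies $|\alpha|\ge2\epsilon$, there is an atom $\lambda'$ of $\mu_2$, with weight $\alpha'$, such that
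$$
|\lambda-\lambda'|\le\frac{2\epsilon}{|\alpha|},\qquad|\alpha-e^{-\pi i[\lambda,\lambda']}\alpha'|\le\epsilon.
$$

### D. Examples

Let $\mathcal L(s,\theta,R)$ be the collection of $s$-separated sets with at most $\theta R^n$ points in each translate of $[0,R)^n$. These collections correspond to the Rayleigh classes of [4] and have density at most $\theta$. For $\theta<\theta_d$, Theorem 1 applies however small $s$ is and however large $R$ is. For a single set it gives the following.

**Corollary 2.** Let $d\ge2$ and $x\in\mathcal X_d$. Then $\{\rho(\lambda)x\}_{\lambda\in\Lambda}$ is a Riesz sequence in $L^2(\mathbb R^d)$ for every separated $\Lambda\subset\mathbb R^{2d}$ with $D^+(\Lambda)<\theta_d$.

The Gaussian lacks this property. Indeed, let $d\ge2$ and let $\Lambda$ be the copy of $\mathbb Z^2$ in the $(\tau_1,\nu_1)$-plane, so that $D^+(\Lambda)=0$. Shifts along $\Lambda$ act only on the first tensor factor of $\varphi$. By the one-dimensional Balian-Low theorem [20, Cor. 1.2], they do not form a Riesz sequence.

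## III. Normalized differences and Gaussian damping

This section collects the tools for Theorem 1. The lemmas are proved in the appendix.

For a unit vector $\omega\in\mathbb R^n$, let $Z_\omega=\frac{d}{dt}\rho(t\omega)|_{t=0}$. With $\omega=\varepsilon_\lambda/|\varepsilon_\lambda|$ we have $\Delta_\lambda=\int_0^1\rho(t\varepsilon_\lambda)Z_\omega\,dt$, so the operators $\Delta_\lambda$ are equicontinuous on $\mathcal S$. For every $A>0$ there is therefore a continuous seminorm $\mathfrak p_A$ on $\mathcal S$ with
$$
\big|\mathcal V\big(\rho(\lambda)(a_\lambda I+b_\lambda\Delta_\lambda)x\big)(z)\big|\le\mathfrak p_A(x)\,m_\lambda(1+|z-\lambda|)^{-A}. \tag{6}
$$

Fix $B=B(d,s)$ such that $\sum_{\lambda\in\Lambda}(1+|\lambda-z|)^{-n-1}\le B/2$ for every $s/4$-separated $\Lambda$ and every $z$. Let $\mathcal K=\mathcal K(s,\theta,R)$ consist of the differences $H=\mathcal H_{\mu_1}-\mathcal H_{\mu_2}$, where $\mu_j\in\mathscr M_s^\infty$ and $\Lambda_j\in\mathcal L(s,\theta,R)$, such that
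$$
0\in\Lambda^\circ,\qquad m_0=1,\qquad m_\lambda\le B(1+|\lambda|)^{n+1}\quad(\lambda\in\Lambda^\circ).
$$
The measures $\mu_1,\mu_2$ are regarded as part of the data of $H$. Summing (6) gives a continuous seminorm $\mathfrak p$ with
$$
|\mathcal V(Hx)(z)|\le\mathfrak p(x)(1+|z|)^{n+1}\qquad(H\in\mathcal K). \tag{7}
$$
Define
$$
\mathcal X(s,\theta,R)=\Big\{x\in\mathcal S:\ \inf_{H\in\mathcal K}\int|\mathcal V(Hx)(z)|\,e^{-|z|}\,dz>0\Big\}.
$$

**Lemma 1.** The set $\mathcal X(s,\theta,R)$ is open in $\mathcal S$. Each of its elements satisfies (5) for $\mathcal L=\mathcal L(s,\theta,R)$, with constants independent of $p$.

Next we turn the elements of $\mathcal K$ into compact operators. Let $h_{\mathbf k}$, $\mathbf k\in\mathbb N_0^d$, be the orthonormal Hermite basis with $h_0=\varphi$. For $0<q<1$, define
$$
Gh_{\mathbf k}=q^{|\mathbf k|}h_{\mathbf k},\qquad\kappa=\frac q{1+q^2},\qquad\ell^2=\frac{2\pi q^2}{1-q^4},\qquad E_\lambda=\frac{\rho(\kappa\lambda)G^2\rho(\kappa\lambda)}{\|G^2\|}.
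$$
As $q\to1$, we have $\kappa\to1/2$ and $\ell\to\infty$. The next lemma records forms of Mehler's formula.

**Lemma 2.** With $\varphi_z\otimes\varphi_z$ denoting the projection onto $\mathbb C\varphi_z$,
$$
G=q^{-d}\int e^{-\pi(q^{-1}-1)|z|^2}\varphi_z\otimes\varphi_z\,dz, \tag{8}
$$
$$
G\rho(\lambda)G=\|G^2\|\exp\Big(-\frac{\pi(1-q^2)}{2(1+q^2)}|\lambda|^2\Big)E_\lambda, \tag{9}
$$
$$
\langle E_\lambda,E_{\lambda'}\rangle=e^{-\ell^2|\lambda-\lambda'|^2/2}. \tag{10}
$$

A difference of two elements of $\mathcal K$ involves four supports, so up to four points may collide. The following estimates are uniform in such collisions.

**Lemma 3.** Let $n\ge4$, and let $e_y$, $y\in\mathbb R^n$, be vectors in a Hilbert space with $\langle e_y,e_{y'}\rangle=e^{-|y-y'|^2/2}$. Let $Y,Y'$ have at most four points each. If $f\in\operatorname{span}\{e_y\}_{y\in Y}$ and $f'\in\operatorname{span}\{e_y\}_{y\in Y'}$, then:

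(i) $|\langle f,f'\rangle|\le C_n\,e^{-\operatorname{dist}(Y,Y')^2/4}\|f\|\|f'\|$, where $C_n$ depends only on $n$.

(ii) $\|f\|^2\le Ce^{n/16}\,|\mathbb B|^{-1}\int_{Y+\mathbb B}|\langle f,e_v\rangle|^2dv$, where $\mathbb B$ is the centered ball of radius $\sqrt n/4$ and $C$ is absolute.

Let $U=\ell^{-1}\mathbb B$. For a Hilbert-Schmidt operator $X$, a function $F$, and a set $\Omega\subset\mathbb R^n$, put
$$
\mathsf SX(\lambda)=\langle X,E_\lambda\rangle,\qquad\|F\|_\Omega^2=\frac1{|U|}\int_\Omega|F(\lambda)|^2d\lambda.
$$
Partition $\mathbb R^n$ into congruent half-open cubes, called *cells*, whose diameter is $1/n$ times the radius of $U$. For $H\in\mathcal K$, let $\Omega(H)$ be the union of the cells that meet $(\Lambda_1\cup\Lambda_2)+U$.

**Lemma 4.** Let $d\ge2$ and fix $s,\theta,R$. For $q$ sufficiently close to $1$, the following hold.

(i) $\inf_{H\in\mathcal K}\|GHG\|>0$.

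(ii) If $H,H'\in\mathcal K$ and $D=G(H-H')G$, then
$$
\|D\|^2\le K\|\mathsf SD\|^2_{\Omega(H)\cup\Omega(H')},
$$
where $K=Ce^{d/8}$ and $C\ge1$ is absolute.

(iii) If $H\in\mathcal K$ and $P$ is a projection of finite rank, then
$$
\frac1{|U|}\int_{\Omega(H)}\|PE_\lambda\|^2d\lambda\le6\cdot4^d\,\theta\operatorname{rank}P.
$$
The same bound holds for $E_\lambda P$.

The density enters only through (iii). It is essential that the constants in (ii) and (iii) do not depend on $s$, $R$, or $q$. Those in the next lemma do depend on $q$, but they affect only lower-order terms.

**Lemma 5.** Fix $d$ and $q$. There is $C_0\ge1$ with $\|\mathsf SX\|_{\mathbb R^n}\le C_0\|X\|$ for all Hilbert-Schmidt $X$. Given $\eta>0$, one can assign to every finite-rank projection $P$ a union $\mathcal E(P)$ of at most $C_\eta\operatorname{rank}P$ cells such that, for all such $X$,
$$
\|\mathsf S(PX)\|_{\mathcal E(P)^c}\le\eta\|X\|,\qquad\|\mathsf S(XP)\|_{\mathcal E(P)^c}\le\eta\|X\|.
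$$
If $P\le tG$ with $t\ge2$, then $\mathcal E(P)$ lies in the centered ball of radius $C_\eta\sqrt{\log t}$.

## IV. Proof of Theorem 1

For $d\ge2$ we show that, almost surely, the operators $GHG$ applied to white noise stay uniformly away from zero. The main step bounds covering numbers in terms of singular values. The same singular values control the small-ball probability, with an extra factor of two in the exponent, so a union bound succeeds.

We use Sudakov's minoration [21, Thm. 3.18] in the following form. There is an absolute constant $C_S$ such that, if $\mathsf A$ is a Hilbert-Schmidt map between Hilbert spaces, every $\epsilon$-separated subset of the image of the unit ball has at most $2^{C_S\|\mathsf A\|^2/\epsilon^2}$ elements.

Since $4e^{1/8}<5$, we can fix an absolute $c>0$ such that $\theta_d=c\,5^{-d}$ satisfies
$$
768\,C_SK\,4^d\theta_d\le1\qquad(d\ge2). \tag{11}
$$

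Until the end of Proposition 2, fix $d\ge2$, $s$, and $R$, and let $\mathcal K=\mathcal K(s,\theta_d,R)$. Fix $q$ as in Lemma 4, and apply Lemma 5 with
$$
\eta=\frac1{64\,C_0\sqrt K}.
$$
Constants denoted by $C$ may now depend on these fixed parameters, but on nothing else.

By (7), the entries $\langle Hh_{\mathbf k},h_{\mathbf l}\rangle$ grow at most polynomially, uniformly in $H\in\mathcal K$. Thus $\|G^{1/2}HG^{1/2}\|\le C$. Choose $c_0>0$ so that all operators $T=c_0GHG$, $H\in\mathcal K$, have norm at most $1/2$. Denote this family by $\mathcal T$, and write $\Omega(T)=\Omega(H)$. Then
$$
TT^*\le CG,\qquad\|Th_{\mathbf k}\|_{L^2}\le Cq^{|\mathbf k|/2}. \tag{12}
$$

For $k\in\mathbb Z$, let $r_k=r_k(T)$ be the number of singular values of $T$ that are at least $2^{-k}$. Let $P_k(T)$ and $Q_k(T)$ project onto the corresponding left and right singular vectors. We have $r_k=0$ for $k<0$, and (12) gives $r_k\le C(1+k)^d$ for $k\ge0$. Summing over dyadic ranges of singular values yields
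$$
\|P_k(T)^\perp T\|=\|TQ_k(T)^\perp\|\le C(1+k)^{d/2}2^{-k}\qquad(k\ge0).
$$
With Lemma 4(i), this shows that $r_k\ge1$ for all large $k$, uniformly in $T$.

Let $N$ be a large integer, and put
$$
L=\lceil N^{1/4}\rceil,\qquad\Sigma_N=\sum_{k=0}^{N-1}r_k.
$$
For all sufficiently large $N$, we have $2^{1-L}\le\eta$ and
$$
\|P_{k+L}(T)^\perp T\|=\|TQ_{k+L}(T)^\perp\|\le\eta2^{-k}\qquad(0\le k\le N,\ T\in\mathcal T). \tag{13}
$$
The *$N$-type* of $T$ consists of the sequence $(r_0,\dots,r_{N+L})$ and the two sets
$$
\mathcal E=\mathcal E(P_{N+L}(T))\cup\mathcal E(Q_{N+L}(T)),\qquad\Omega=\mathcal E\cap\Omega(T).
$$

**Proposition 1.** For all sufficiently large $N$ and all $r\ge1$, at most $N^{Cr}$ $N$-types have $r_{N+L}=r$. The set of operators of any one such type contains a $2^{-N}$-net with at most $2^{\Sigma_N}N^{CLr}$ elements.

*Proof.* **Step 1: counting types.** There are at most $(N+L+1)^r$ possible sequences. By (12), $P_{N+L}(T)\le4^{N+L}TT^*\le C4^{N+L}G$. The same holds for $Q_{N+L}(T)$, since also $T^*T\le CG$. By Lemma 5, each of $\mathcal E$ and $\Omega$ consists of at most $Cr$ cells in a fixed ball of radius $C\sqrt N$. This ball meets at most $CN^d$ cells, which proves the first assertion.

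From now on, fix a type.

**Step 2: sampling on $\Omega$.** We claim that any $T,T'$ of this type satisfy
$$
\|\mathsf S(T-T')\|_\Omega\ge\frac{\|T-T'\|}{2\sqrt K}\qquad\text{if }\|T-T'\|\ge2^{-N}. \tag{14}
$$
Put $D=T-T'$, $P=P_{N+L}(T)$, and $Q'=Q_{N+L}(T')$. Then
$$
D=PD+P^\perp DQ'+P^\perp DQ'^\perp.
$$
By (13), the last term has norm at most $2\eta2^{-N}\le2\eta\|D\|$. Since $\mathcal E$ contains both $\mathcal E(P)$ and $\mathcal E(Q')$, Lemma 5 gives
$$
\|\mathsf SD\|_{\mathcal E^c}\le(2+2C_0)\eta\|D\|\le\frac{\|D\|}{16\sqrt K}.
$$
Moreover, $\Omega(T)\cup\Omega(T')\subset\Omega\cup\mathcal E^c$. Now (14) follows from Lemma 4(ii).

**Step 3: decomposing nearby differences.** Fix $0\le k<N$ and an operator $T$ of the given type. Put
$$
\delta=2^{-k},\qquad t_k=r_{k+L}-r_{k-L},\qquad P=P_{k+L}(T),\qquad Q=Q_{k+L}(T).
$$
The map $\Pi X=X-P^\perp XQ^\perp$ is a projection on the space of Hilbert-Schmidt operators. It satisfies $\|\Pi X\|^2\le\|PX\|^2+\|XQ\|^2$.

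Let $T'$ have the same type, and suppose that $D=T'-T$ has norm at most $\delta$. Write $I=Q'_1+Q'_2+Q'_3$, where
$$
Q'_1=Q_{k-L}(T'),\qquad Q'_3=Q_{k+L}(T')^\perp.
$$
Then $Q'_2$ is a projection of rank $t_k$.

By (13), $\|T'Q^\perp\|\le2\delta$. Also $\|T'v\|_{L^2}\ge2^L\delta\|Q'_1v\|_{L^2}$ for every $v$. Together these give
$$
\|Q'_1Q^\perp\|_{\mathrm{op}}\le2^{1-L}\le\eta.
$$
Another application of (13) gives $\|P^\perp DQ'_3\|\le2\eta\delta$. Expanding $P^\perp D(Q_1'+Q_2'+Q_3')Q^\perp$ and setting $F=P^\perp DQ'_2Q^\perp$, we obtain
$$
D=\Pi D+F+F',\qquad\operatorname{rank}F\le t_k,\quad\|F\|\le\delta,\quad\|F'\|\le3\eta\delta. \tag{15}
$$

**Step 4: halving the radius.** Let $\mathcal N$ be a $\delta/2$-separated set of operators $T'$ as in Step 3. To each $T'$ assign the set $W=\Omega\cap\mathcal E(P_F)$, where $P_F$ projects onto the range of $F$. This set consists of at most $Ct_k$ of the cells of $\Omega$. There are thus at most $N^{Ct_k}$ possibilities for $W$.

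For fixed $W$, define a linear map into the space with norm $\|\cdot\|_\Omega$ by
$$
\mathsf AX=\mathbf 1_W\,\mathsf SX+\mathbf 1_{\Omega\setminus W}\,\mathsf S\Pi X.
$$
Since $\Omega\subset\Omega(T)$, Lemma 4(iii) bounds its Hilbert-Schmidt norm:
$$
\|\mathsf A\|^2=\frac{|W|}{|U|}+\frac1{|U|}\int_{\Omega\setminus W}\|\Pi E_\lambda\|^2d\lambda\le Ct_k+12\cdot4^d\theta_d\,r_{k+L}.
$$
If $T'$ is assigned $W$, then (15) and Lemma 5 give
$$
\|\mathsf SD-\mathsf AD\|_\Omega=\|\mathsf S(F+F')\|_{\Omega\setminus W}\le(1+3C_0)\eta\delta\le\frac\delta{16\sqrt K}.
$$
Let $T',T''\in\mathcal N$ be distinct and both assigned $W$. Since $\delta/2\ge2^{-N}$, estimate (14) applies, and so
$$
\|\mathsf A(T'-T)-\mathsf A(T''-T)\|_\Omega\ge\frac\delta{4\sqrt K}-\frac{2\delta}{16\sqrt K}=\frac\delta{8\sqrt K}.
$$
By Sudakov's minoration, at most $2^{64C_SK\|\mathsf A\|^2}$ elements of $\mathcal N$ are assigned $W$. Using (11) and $r_{k+L}\le r_k+t_k$, we conclude that
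$$
\#\mathcal N\le2^{r_k}N^{Ct_k}. \tag{16}
$$

**Step 5: iteration.** Any one operator of the given type is a $1$-net for that type. A maximal set $\mathcal N$ in Step 4 is a $\delta/2$-net for the operators of that type within distance $\delta$ of $T$. We may therefore multiply the bounds (16) over $k=0,\dots,N-1$. Since $\sum_{k=0}^{N-1}t_k\le2Lr$, this gives the stated net. ∎

**Proposition 2.** For $d\ge2$, the set $\mathcal X(s,\theta_d,R)$ is dense in $\mathcal S$.

*Proof.* Let $\xi=\sum\xi_{\mathbf k}h_{\mathbf k}$ have independent standard complex Gaussian coefficients. Let $w^0$ be a finite Hermite sum, and put $w=w^0+\xi$. Almost surely, the coefficients of $w$ satisfy $|w_{\mathbf k}|\le A(1+|\mathbf k|)$ for some finite $A$. Hence $Gw\in\mathcal S$, and $Tw$ is well defined by (12). We first prove that
$$
\inf_{T\in\mathcal T}\|Tw\|_{L^2}>0\qquad\text{almost surely}. \tag{17}
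$$

Fix $T$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and put $r=r_{N+L}$. The coordinates of $Tw$ along the left singular vectors are independent complex Gaussians with variances $\sigma_j^2$. Whatever their means,
$$
\mathbb P\big(\|Tw\|_{L^2}\le2^{L-N}\big)\le\prod_{j\le r_N}\Big(\frac{2^{L-N}}{\sigma_j}\Big)^2\le2^{2Lr-2\Sigma_N}. \tag{18}
$$
The last inequality holds because, for $j\le r_N$, the value $\sigma_j$ is counted in $\Sigma_N$ at most $\log_2(2^N\sigma_j)$ times.

Call $T$ *$N$-regular* if $\Sigma_N\ge\sqrt N\,r_{N+L}$. This property depends only on the $N$-type. Choose a net as in Proposition 1 for every $N$-regular type. For large $N$, the probability that the event in (18) occurs for some element of these nets is at most
$$
\sum_{r\ge1}N^{CLr}\,2^{-\sqrt Nr}\le\sum_{r\ge1}2^{-\sqrt Nr/2}.
$$
This is summable in $N$. By the Borel-Cantelli lemma, almost surely, for all large $N$, every net element $T'$ satisfies $\|T'w\|_{L^2}>2^{L-N}$.

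If $T,T'\in\mathcal T$ and $\|T-T'\|\le2^{-N}$, then (12) gives
$$
\|(T-T')w\|_{L^2}\le A\sum_{\mathbf k}(1+|\mathbf k|)\min\big(2^{-N},Cq^{|\mathbf k|/2}\big)\le CAN^{d+1}2^{-N}.
$$
As $2^L$ outgrows every power of $N$, there is almost surely an $N_0$ such that
$$
\|Tw\|_{L^2}\ge2^{-N}\qquad\text{whenever $N\ge N_0$ and $T$ is $N$-regular}. \tag{19}
$$

Enlarge $N_0$ so that $\Sigma_{N_0}\ge1$ for all $T$, and $(N-L)/\sqrt N\ge2^{d+2}$ for all $N\ge N_0$. If $N\ge N_0$ and $T$ is not $N$-regular, then
$$
\Sigma_{2N}\ge(N-L)\,r_{N+L}\ge2^{d+2}\,\Sigma_N.
$$
On the other hand, $\Sigma_N\le CN^{d+1}$ for all $N$. So if $T$ is regular at none of the scales $N_0,2N_0,\dots,2^{J-1}N_0$, then $2^J\le CN_0^{d+1}$. Every $T$ is therefore $N$-regular for some $N\in[N_0,N_1]$, with $N_1$ independent of $T$. Now (19) proves (17).

We have $Tw=c_0GH(Gw)$. Since $\|G\varphi_z\|_{L^2}=e^{-\pi(1-q^2)|z|^2/2}$, the inversion formula for $\mathcal V$ gives
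$$
\|Gy\|_{L^2}\le C\int|\mathcal Vy(z)|\,e^{-|z|}\,dz\qquad(y\in\mathcal S').
$$
Thus (17) implies that $Gw\in\mathcal X(s,\theta_d,R)$ almost surely.

Finally, let $x_0$ be a finite Hermite sum, and take $w^0=jG^{-1}x_0$ for $j=1,2,\dots$. The set $\mathcal X(s,\theta_d,R)$ is invariant under multiplication by nonzero scalars. Almost surely it therefore contains all the functions $x_0+j^{-1}G\xi$, and these converge to $x_0$ in $\mathcal S$. Finite Hermite sums are dense in $\mathcal S$, which completes the proof. ∎

In dimension one we use Beurling's method of weak limits and, as in [4], the Seip-Wallstén theorem [5]. That theorem states that a separated set $\Lambda\subset\mathbb C$ with $D^+(\Lambda)<\beta$ is interpolating for the entire functions with $\int|F|^2e^{-\beta\pi|z|^2}dz<\infty$. In particular, finitely supported data on $\Lambda$ are interpolated by an entire $F$ with $|F(z)|\le Ce^{\beta\pi|z|^2/2}$.

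**Proposition 3.** If $d=1$ and $\theta<1/2$, then $\varphi\in\mathcal X(s,\theta,R)$.

*Proof.* Suppose that $H_j\in\mathcal K(s,\theta,R)$ and $\int|\mathcal V(H_j\varphi)|e^{-|z|}dz\to0$. By a diagonal argument, we may assume that the clusters converge locally, together with the associated quantities $a_\lambda$, $b_\lambda$, and $\varepsilon_\lambda/|\varepsilon_\lambda|$. We may also assume that the two supports converge locally. Their limits $\Lambda_1,\Lambda_2$ are $s$-separated and have upper density at most $\theta$.

The limit operator $H$ has the form (3), except that a pair may collapse to a point $\lambda\in\Lambda_1\cap\Lambda_2$. In that case $\Delta_\lambda=Z_\omega$ for a unit vector $\omega$. Distinct limit clusters remain at distance at least $s/4$. We have $|a_0|+|b_0|=1$, and (6) with dominated convergence gives $H\varphi=0$.

Identify $\mathbb R^2$ with $\mathbb C$. Let $Y_0$ be the limit cluster at the origin, and choose $\theta<\beta<1/2$. For $i=1,2$, interpolation on $\Lambda_i\cup Y_0$ gives an entire $F_i$ with
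$$
F_i=1\ \text{on }Y_0,\qquad F_i=0\ \text{on }\Lambda_i\setminus Y_0,\qquad|F_i(z)|\le Ce^{\beta\pi|z|^2/2}.
$$
For $k\in\{0,1\}$, the function $f(z)=z^kF_1(z)F_2(z)e^{-\pi|z|^2/2}$ has Gaussian decay. By the Bargmann transform, there is $y\in\mathcal S$ with $\langle\varphi_z,y\rangle=f(z)$.

The function $f$ vanishes on every cluster other than $Y_0$, and does so to second order at the collapsed ones. Hence
$$
0=\langle H\varphi,y\rangle=a_0f(0)+b_0\,\frac{f(\varepsilon_0)-f(0)}{|\varepsilon_0|}.
$$
If $Y_0$ is a collapsed pair, the quotient means $\partial_\omega f(0)$. If $Y_0$ is a limit of singletons, then $b_0=0$ and the second term is absent. Taking $k=1$ shows that $b_0=0$ in all cases. Taking $k=0$ then gives $a_0=0$, a contradiction. ∎

*Proof of Theorem 1.* For $d\ge2$, define
$$
\mathcal X_d=\bigcap_{j,R\in\mathbb N}\mathcal X(1/j,\theta_d,R).
$$
By Lemma 1, Proposition 2, and Baire's theorem, this is a dense $G_\delta$ subset of $\mathcal S$. Given $s$ and $\mathcal L$, the remark after (4) lets us assume that $s=1/j$. Since $\mathcal D^+(\mathcal L)<\theta_d$, we have $\mathcal L\subset\mathcal L(s,\theta_d,R)$ for a large integer $R$. Lemma 1 then gives (5).

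For $d=1$, choose $\theta$ with $\mathcal D^+(\mathcal L)<\theta<1/2$, and argue in the same way with Proposition 3. In both cases, (2) follows from (4) and (5). ∎

## V. Proof of Theorem 2

We reduce the problem to a finite-dimensional topological obstruction. Obstructions to Gabor frames on lattices, obtained from the Zak transform, appear in [9]. We need two published results.

- **Independence of the exponent** [20, Thm. 3.2]. Let $x\in M^1$ and let $\Lambda\subset\mathbb R^{2d}$ be separated. If $\|\sum_{\lambda\in\Lambda}\alpha_\lambda\rho(\lambda)x\|_{M^p}\asymp\|\alpha\|_{\ell^p}$ holds for one $p\in[1,\infty]$, then it holds for all such $p$.
- **Regular maps** [22, Thm. 5.2]. Let $k$ be an odd prime. If a continuous map $\mathbb R^{2d}\to\mathbb C^J$ sends every $k$ distinct points to linearly independent vectors, then $J\ge d(k-1)+1$.

*Proof of Theorem 2.* For $J\ge1$, let $\Gamma=\mathbb Z^d\times(J\mathbb Z\times\mathbb Z^{d-1})$, a lattice of density $1/J$. Write $\pi(\tau,\nu)=e^{\pi i\tau\cdot\nu}\rho(\tau,\nu)$. For $y\in M^1$, the periodization $\widetilde y=\sum_{l\in\mathbb Z^d}y(\cdot-l)$ is continuous. The linear map
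$$
\Phi(y)=\big(\widetilde y(j/J,0,\dots,0)\big)_{j=0}^{J-1}\in\mathbb C^J
$$
is continuous on $M^1$, and $\Phi(\pi(\gamma)y)=\Phi(y)$ for $\gamma\in\Gamma$. Poisson summation gives
$$
\sum_{\gamma\in\Gamma}\pi(\gamma)y=\frac1J\sum_{t\in J^{-1}\mathbb Z\times\mathbb Z^{d-1}}\widetilde y(t)\,\delta_t. \tag{20}
$$
This holds first for $y\in\mathcal S$, and then in $M^\infty$ for $y\in M^1$ by continuity. In particular, the left side vanishes if $\Phi(y)=0$.

Fix $x\in M^1$ and define the continuous map $v(\lambda)=\Phi(\rho(\lambda)x)$. Let $\lambda_1,\dots,\lambda_k$ be distinct modulo $\Gamma$, and distribute their cosets between two sets $\Lambda_1,\Lambda_2$.

*Claim. If $x$ stably identifies the class of measures with $\ell^p$ weights supported in $\Lambda_1$ or in $\Lambda_2$, then $v(\lambda_1),\dots,v(\lambda_k)$ are linearly independent.*

Indeed, $\Lambda_1\cup\Lambda_2$ is separated, so (2) gives the norm equivalence of the first cited result on this set. The equivalence then holds for $p=\infty$. If $\sum c_iv(\lambda_i)=0$, apply (20) to $y=\sum c_i\rho(\lambda_i)x$. This produces a vanishing sum over $\Lambda_1\cup\Lambda_2$ whose coefficients have moduli $|c_i|$. Hence all $c_i$ vanish, proving the claim.

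(i) Take $J=d+1$, and suppose that $x$ stably identifies the stated class. By the claim with $k=2$, the map $v$ has no zeros and sends points that are distinct modulo $\Gamma$ to distinct complex lines. Also, $v(\lambda+\gamma)$ is a unimodular multiple of $v(\lambda)$ for $\gamma\in\Gamma$. So $v$ induces a continuous injection $\mathbb R^{2d}/\Gamma\to\mathbb{CP}^d$.

Both spaces are compact connected manifolds of dimension $2d$. By invariance of domain, the injection is a homeomorphism. This is impossible, since $\mathbb{CP}^d$ is simply connected and the torus is not.

(ii) Choose an odd prime $k$ with $\frac{k+1}{2d(k-1)}<\theta$, and take $J=d(k-1)$. The cube $(0,1)^{2d}$ is homeomorphic to $\mathbb R^{2d}$, and its points are distinct modulo $\Gamma$. By the second cited result, it contains $k$ distinct points whose images under $v$ are linearly dependent.

Put $(k+1)/2$ of their cosets in $\Lambda_1$ and the others in $\Lambda_2$. The class in the claim is uniformly separated, has density $(k+1)/(2J)<\theta$, and is not stably identifiable by $x$. ∎

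## VI. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The atom $\lambda$ is a base point, and (5) gives $m_\lambda\le\epsilon$. It cannot be a singleton outside $\Lambda_2$, since then $m_\lambda=|\alpha|>\epsilon$. If $\lambda\in\Lambda_2$, take $\lambda'=\lambda$. Otherwise let $\lambda'$ be the other point of its pair. In either case,
$$
|\alpha-e^{-\pi i[\lambda,\lambda']}\alpha'|+|\lambda-\lambda'|\,|\alpha'|\le\epsilon.
$$
Thus $|\alpha'|\ge|\alpha|/2$, and both bounds follow. ∎

*Proof of Corollary 2.* Apply (5) with $p=2$, $\mu_2=0$, and $\mathcal L$ the collection of all subsets of $\Lambda$. Here $\mathrm d_2(\mu_1,0)=\|\mu_1\|_2$. ∎

## Appendix: proofs of auxiliary results

*Proof of Lemma 1.* Let $c_x$ be the infimum in the definition of $\mathcal X(s,\theta,R)$. By (7), $|c_x-c_{x'}|\le C\mathfrak p(x-x')$, which proves openness. The upper bound in (5) follows from (6) with $A=n+1$ and Schur's test.

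For the lower bound, let $H=\mathcal H_{\mu_1}-\mathcal H_{\mu_2}$, and let $\lambda$ be a base point with $m_\lambda>0$. Multiplication on the left by $\rho(\lambda)^*$ translates the clusters by $-\lambda$ and preserves the numbers $m_{\lambda'}$. So either $m_\lambda^{-1}\rho(\lambda)^*H\in\mathcal K$, or some $\lambda'$ satisfies $m_{\lambda'}>Bm_\lambda(1+|\lambda'-\lambda|)^{n+1}$. In both cases,
$$
m_\lambda\le\frac1{c_x}\int|\mathcal V(Hx)(z)|\,e^{-|z-\lambda|}\,dz+\frac1B\sum_{\lambda'\in\Lambda^\circ}\frac{m_{\lambda'}}{(1+|\lambda'-\lambda|)^{n+1}}.
$$
By Schur's test and the choice of $B$,
$$
\|m\|_{\ell^p}\le Cc_x^{-1}\|Hx\|_{M^p}+\tfrac12\|m\|_{\ell^p},
$$
with $C$ independent of $p$. The last term is finite by (4) and can be absorbed. ∎

*Proof of Lemma 2.* Identify $(\tau,\nu)$ with $\tau+i\nu\in\mathbb C^d$. The Bargmann transform [23, Ch. 1] sends the Hermite functions to normalized monomials. In this representation,
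$$
GF(w)=F(qw),\qquad\rho(\lambda)F(w)=e^{\pi\lambda\cdot w-\pi|\lambda|^2/2}F(w-\bar\lambda).
$$
Integration in polar coordinates shows that $\int e^{-\pi a|z|^2}\varphi_z\otimes\varphi_z\,dz$ is diagonal in the Hermite basis, with eigenvalues $(1+a)^{-|\mathbf k|-d}$. This gives (8).

Next,
$$
G\rho(\lambda)GF(w)=e^{\pi q\lambda\cdot w-\pi|\lambda|^2/2}F(q^2w-q\bar\lambda),
$$
$$
\rho(\kappa\lambda)G^2\rho(\kappa\lambda)F(w)=e^{\pi q\lambda\cdot w-\pi q^2|\lambda|^2/(1+q^2)}F(q^2w-q\bar\lambda).
$$
Comparing the two expressions gives (9).

The map $X\mapsto\operatorname{tr}(X\rho(\cdot)^*)$ extends to a unitary map from the Hilbert-Schmidt operators onto $L^2(\mathbb R^n)$ [23, Ch. 1]. By (8) with $q^2$ in place of $q$, it sends $G^2$ to a multiple of
$$
\exp\Big(-\frac{\pi(1+q^2)}{2(1-q^2)}|\zeta|^2\Big).
$$
Since $\rho(u)\rho(\zeta)\rho(u)=\rho(\zeta+2u)$, it sends $E_\lambda$ to the normalized translate of this Gaussian by $2\kappa\lambda$. The inner product of two such translates is (10). ∎

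*Proof of Lemma 3.* Only inner products matter, so in dimension $k$ we may take $e_y(u)=(2/\pi)^{k/4}e^{-|u-y|^2}$ in $L^2(\mathbb R^k)$. We first show that, whenever $\#Y\le4$,
$$
|f(u)|\le C_k\|f\|\sum_{y\in Y}e^{-|u-y|^2/2},\qquad\|f\|^2\le C_k\max_{y\in Y}\int_{|v|\le1/8}|\langle f,e_{y+v}\rangle|^2dv. \tag{21}
$$

Suppose first that $\operatorname{diam}Y\le A$, and translate so that $0\in Y$. Write $f(u)=e^{-|u|^2}g(u)$, where $g(u)=\sum_yc_ye^{2u\cdot y}$. For a unit vector $\omega\in\mathbb C^k$, the function $t\mapsto g(t\omega)$ solves a monic linear differential equation of order four. Its coefficients are constant and bounded in terms of $A$. Therefore
$$
|g(u)|\le C_{A,k}\,e^{C_{A,k}|u|}\max_{|\gamma|\le3}|\partial^\gamma g(0)|\qquad(u\in\mathbb C^k).
$$
Normalize this maximum to be one. By Montel's theorem and dominated convergence, the corresponding functions $f$ form a relatively compact subset of $L^2$ whose closure excludes zero. This gives the first inequality in (21), with a constant depending on $A$. The second follows by compactness, because for every nonzero $f\in L^2$ the function $v\mapsto\langle f,e_v\rangle$ is real-analytic and not identically zero.

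To remove the dependence on $A$, suppose that the best constants in (21) tend to infinity along a sequence of examples. Pass to a subsequence on which each pairwise distance either stays bounded or tends to infinity. Then $Y$ splits into groups of bounded diameter whose mutual distances tend to infinity. Write $f=\sum f_i$ accordingly.

The bounded case gives $\langle f_i,f_j\rangle=o(\|f_i\|\|f_j\|)$ for $i\ne j$. Hence $\|f\|^2=(1+o(1))\sum\|f_i\|^2$. It also gives $\langle f_j,e_v\rangle=o(\|f\|)$ uniformly for $v$ within distance $1/8$ of another group. Sum the first inequality over the groups, and apply the second to the group with largest $\|f_i\|$. This yields (21) with bounded constants along the subsequence, a contradiction.

Part (i) follows by integrating the product of the bounds for $f$ and $f'$ in (21), with $k=n$.

For (ii), a rigid motion places $Y$ in $\mathbb R^3\times\{0\}$. For $y\in Y$ and $v=(v',v'')\in\mathbb B$,
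$$
|\langle f,e_{y+v}\rangle|^2=e^{-|v''|^2}|\langle f,e_{y+(v',0)}\rangle|^2\ge e^{-n/16}|\langle f,e_{y+(v',0)}\rangle|^2.
$$
Under the uniform distribution on $\mathbb B$, the component $v'$ has density
$$
\frac{\Gamma(n/2+1)}{\pi^{3/2}\,\Gamma((n-1)/2)\,(\sqrt n/4)^3}\Big(1-\frac{16|v'|^2}n\Big)^{(n-3)/2}.
$$
For $|v'|\le1/8$ and $n\ge4$, this is bounded below by a positive absolute constant. Now use the second inequality in (21) with $k=3$. ∎

*Proof of Lemma 4.* We begin with (ii). In the union of the four supports, join two points if their distance is less than $s/4$. A connected set of five points would have diameter less than $s$ and contain two points of one support. So the components $Y_j$ have at most four points each. Their mutual distances are at least $s/4$, and every cluster of $H$ or $H'$ lies in one component.

Write $D=\sum D_j$ accordingly. By (9), $D_j\in\operatorname{span}\{E_\lambda\}_{\lambda\in Y_j}$. The series converges absolutely: by (9) and (10), both $G\rho(\lambda)G$ and its local Lipschitz constant have Gaussian decay in $\lambda$, while $m_\lambda$ grows at most polynomially.

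For $j\ne j'$, put $\epsilon_{jj'}=C_n\exp(-\ell^2\operatorname{dist}(Y_j,Y_{j'})^2/16)$. Take $q$ so close to one that $U$ has radius less than $s/8$. The sets $Y_j+U$ are then disjoint. Lemma 3(i), applied to $e_y=E_{y/\ell}$, gives
$$
|\langle D_j,D_{j'}\rangle|\le\epsilon_{jj'}\|D_j\|\|D_{j'}\|,\qquad\sup_{Y_j+U}|\mathsf SD_{j'}|\le\epsilon_{jj'}\|D_{j'}\|.
$$
As $q\to1$, the quantity $\sup_j\sum_{j'\ne j}\epsilon_{jj'}$ tends to zero at a rate depending only on $d$ and $s$. By Schur's test, uniformly in $H$ and $H'$,
$$
\|D\|^2=(1+o(1))\sum_j\|D_j\|^2,\qquad\sum_j\|\mathsf S(D-D_j)\|_{Y_j+U}^2=o(1)\sum_j\|D_j\|^2. \tag{22}
$$
Lemma 3(ii) now gives
$$
\sum_j\|D_j\|^2\le2Ce^{n/16}\|\mathsf SD\|^2_{\Omega(H)\cup\Omega(H')}+o(1)\sum_j\|D_j\|^2.
$$
For $q$ close to one, this proves (ii) with $K=8Ce^{d/8}$.

For (i), apply (22) with $H'$ replaced by zero. The components are then the clusters of $H$, and we get
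$$
\|GHG\|^2\ge\tfrac12\|G(a_0I+b_0\Delta_0)G\|^2.
$$
Consider the operators
$$
G\Big(aI+b\int_0^1\rho(tu\omega)Z_\omega\,dt\Big)G,\qquad|a|+|b|=1,\quad|\omega|=1,\quad0\le u\le s/4.
$$
None of them is zero, since neither $Z_\omega$ nor $\rho(\varepsilon)$ with $\varepsilon\ne0$ is a multiple of $I$. Their Hermite matrix entries depend continuously on the parameters, which range over a compact set. For fixed $q$, their norms are therefore bounded below.

For (iii), we have $E_\lambda E_\lambda^*=\rho(\kappa\lambda)G^4\rho(\kappa\lambda)^*/\operatorname{tr}G^4$. By (8) with $q^4$ in place of $q$,
$$
\|PE_\lambda\|^2=\int\psi(z-\kappa\lambda)\,\|P\varphi_z\|_{L^2}^2\,dz,
$$
where $\psi$ is the probability density proportional to $e^{-\pi(q^{-4}-1)|z|^2}$. Also $\int\|P\varphi_z\|_{L^2}^2dz=\operatorname{rank}P$.

Put $\Lambda=\Lambda_1\cup\Lambda_2$. Since $\Omega(H)\subset\Lambda+(1+1/n)U$ and $(1+1/n)^n<e$, the left side of (iii) is at most
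$$
e\,\operatorname{rank}P\cdot\sup_z\sum_{\lambda\in\Lambda}\psi(z-\kappa\lambda).
$$
Each half-open cube of side $R$ contains at most $2\theta R^n$ points of $\Lambda$. The sum is therefore at most $2\theta\kappa^{-n}$ times an upper Riemann sum of $\psi$ with mesh $\kappa R$. As $q\to1$, the width of $\psi$ tends to infinity, so these Riemann sums tend to one uniformly in $z$. Moreover, $\kappa^{-n}\to4^d$. Since $2e<6$, this proves the bound. For $E_\lambda P$, use $E_\lambda^*E_\lambda$, which replaces $\kappa\lambda$ by $-\kappa\lambda$. ∎

*Proof of Lemma 5.* For a bounded operator $X$, put $u_X(z)=\|G\rho(z)^*X\|$. Cyclicity of the trace and the Cauchy-Schwarz inequality give
$$
|\mathsf S(XX')(\lambda)|\le\|G^2\|^{-1}\,u_X(\kappa\lambda)\,u_{X'^*}(-\kappa\lambda). \tag{23}
$$
Let $X$ be Hilbert-Schmidt. By (8) with $q^2$ in place of $q$, the function $u_X^2$ is the convolution of a fixed Gaussian with $z\mapsto\|X^*\varphi_z\|_{L^2}^2$. The latter function has integral $\|X\|^2$. Hence
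$$
\sum_{\text{cells }V}\ \sup_{\lambda\in V}u_X(\pm\kappa\lambda)^2\le C\|X\|^2. \tag{24}
$$
Since $u_I$ is constant, (23) with $X'=I$ gives the bound with $C_0$.

For $\eta'>0$, let $\mathcal E(P)$ be the union of the cells containing a point $\lambda$ with $u_P(\kappa\lambda)>\eta'$ or $u_P(-\kappa\lambda)>\eta'$. By (24), there are at most $C\eta'^{-2}\operatorname{rank}P$ such cells. By (23) and (24), both $\mathsf S(PX)$ and $\mathsf S(XP)$ have norm at most $C\eta'\|X\|$ on $\mathcal E(P)^c$. Choose $\eta'=\eta/C$.

Finally, suppose that $P\le tG$. Then (9), with $\sqrt q$ in place of $q$, gives
$$
u_P(z)^2\le t\,\|G^{1/2}\rho(z)G\|^2\le Ct\,e^{-|z|^2/C}.
$$
Thus $u_P(z)>\eta'$ forces $|z|\le C_\eta\sqrt{\log t}$, which proves the last assertion. ∎
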